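# Hybrid Probabilistic Inference with Non-Linear Constraints on Trees of Any Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted model integration (WMI) casts probabilistic inference under logical and arithmetic constraints as integration over the models of a formula. Zeng et al. (2020a) proved it tractable for linear constraints, symbolically integrable weights, and trees of bounded diameter. We allow arbitrary polynomial constraints and a broad class of analytic weights, including Gaussians. For a tree problem of size $N$, diameter $d$ and total degree $c$ per edge, we compute the integral to error $2^{-p}$ in time $c^{O(d)}(N+p)^{O(1)}$. For normalized models whose factors have polynomially bounded variation, we remove the diameter altogether and obtain time $2^{O(\sqrt{p\log c})}N^{O(1)}$. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors. Time polynomial in $N$ and $p$ also extends to all primal graphs of bounded treedepth.

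## 1. Introduction

Many inference tasks combine uncertain continuous quantities with hard constraints. In a gas distribution network, for instance, pressures are read by sensors with Gaussian noise, and each pipe limits the difference of the *squared* pressures at its ends. Such a network is often a tree, and it may contain very long branches.

Weighted model integration (WMI) (Belle et al., 2015) can express this task, but its tractability theory does not reach it. The message-passing solver of Zeng et al. (2020a) needs linear constraints and weights whose integrals stay in closed form. Its complexity bound is $(nc)^{O(d)}$ for $n$ variables, $c$ atoms per edge and diameter $d$. For logarithmic diameter this is quasi-polynomial, and on paths exact inference is #P-hard (Zeng et al., 2019; 2020b).

We make three contributions. First, we prove that messages under polynomial constraints extend holomorphically to discs of controlled size. They can therefore be computed to $p$ bits without any closed form, which gives polynomial time on trees of bounded diameter and on graphs of bounded treedepth. For constant $c$ it also gives polynomial time at logarithmic diameter. Second, we give a correction scheme for normalized models on trees of *any* diameter, whose cost grows more slowly than every power of the inverse error. Third, we prove matching conditional lower bounds.

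Section 2 recalls WMI and Section 3 states the results. Section 4 develops the message-passing scheme, and Section 5 analyzes its cost. Section 6 discusses earlier work. The longer proofs are in the Appendix.

## 2. Background

**Notation.** We write $[\![\cdot]\!]$ for an indicator, $\mathsf{ch}(v)$ for the children of a vertex, and $\mathbb D(t,\rho)$ for an open complex disc. Depth and height count vertices. Logarithms in complexity bounds are binary. All algorithms are deterministic, and time counts bit operations.

**Satisfiability Modulo Theories (SMT).** An atom compares a nonzero rational polynomial with $0$. Coefficients are written in binary and degrees in unary. A formula $\Delta$ is a conjunction of clauses over such atoms. Variables range over $[0,1]$, to which any rational box can be rescaled. Boolean variables are encoded by real ones as usual (Zeng & Van den Broeck, 2019).

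**Definition 1 (WMI).** Given a formula $\Delta$ and real weights $w_\ell$ for a set $\mathcal L$ of literals,
$$\mathsf{WMI}(\Delta,w)=\int_{[0,1]^n}[\![\boldsymbol x\models\Delta]\!]\prod_{\ell\in\mathcal L}w_\ell(\boldsymbol x)^{[\![\boldsymbol x\models\ell]\!]}\,d\boldsymbol x .$$
The clause indicators and the terms of this product are the *factors* of the problem.

**Example 2 (Gas network).** Let $X_i$ be the pressure at junction $i$. A pipe $ij$ contributes the constraints $-r_{ij}\le X_i^2-X_j^2\le r_{ij}$. A reading $o_i$ contributes the weight $e^{-\beta(x_i-o_i)^2}$ on the literal $X_i\ge0$.

**Definition 3 (Primal graph and treedepth).** The primal graph joins two variables if they occur in a common factor. A *pseudo tree* is a rooted forest on the variables in which every primal edge joins a vertex to one of its ancestors. The *treedepth* is the least depth of a pseudo tree.

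## 3. Tractable WMI Inference without Closed Forms

The main theorem of Zeng et al. (2020a) assumes their *tractable weight conditions* (TWC). These require tractable antiderivatives, closure under products, and closure under integration between linear limits. Non-linear limits destroy this closure. Moreover, expanded closed forms can be too long even within TWC.

**Example 4.** Take a star with unit clauses $Y_i\le X$ and weights $a_ie^{a_iy_i}$, where $a_i=2^{-i}$ for $1\le i\le n$. With $a_S=\sum_{i\in S}a_i$, its WMI is
$$\int_0^1\prod_i(e^{a_ix}-1)\,dx=(-1)^n+\sum_{S\ne\emptyset}(-1)^{n-|S|}\frac{e^{a_S}-1}{a_S}.$$
The $2^n-1$ exponentials are linearly independent over $\mathbb Q$, because $e$ is transcendental.

We therefore ask for a rational number within $2^{-p}$ of the WMI, for a given $p\ge1$. We replace TWC by conditions that involve no integration.

**Definition 5 (Analytic weight conditions).** Let $w_\ell=\psi(q_1,\dots,q_r)$, where the $q_i$ are given nonzero rational polynomials and $\psi$ is Borel. For $\sigma,M\ge1$, call $w_\ell$ *$(\sigma,M)$-analytic* if the following hold at every $\boldsymbol x\in[0,1]^n$ that satisfies $\ell$:

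- $|w_\ell(\boldsymbol x)|\le M$.
- If all $u_i=q_i(\boldsymbol x)$ are nonzero, there is a holomorphic function of modulus at most $M$ on the polydisc $\prod_i\mathbb D(u_i,|u_i|/\sigma)$ that agrees with $\psi$ at the real points.

A family satisfies the *analytic weight conditions* (AWC) if each member comes with an integer $\sigma$, written in unary, such that:

1. it is $(\sigma,2^\sigma)$-analytic;
2. at rational $\boldsymbol x\models\ell$ with all $q_i(\boldsymbol x)\neq0$, it can be evaluated to error $2^{-p}$ in time polynomial in $p$ and the lengths of $\boldsymbol x$ and of its description.

On $\mathbb D(u,|u|/2)$, the real part of $z$ has the sign of $u$ and exceeds $|\operatorname{Im}z|$ in modulus. This gives AWC, with polynomially bounded $\sigma$, for:

- polynomials $q$, and powers $|q|^\alpha$ for fixed rational $\alpha>0$;
- $e^{q}$, if $q$ is bounded above on $\ell$ by a number given in unary, which includes Gaussians of exponentially small variance;
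- logistic weights $1/(1+e^{-q})$;
- sums and products of these.

Piecewise weights are expressed through literals. So all TWC families named by Zeng et al. (2020a) are covered, provided the weights have polynomially many bits before the binary point.

From now on, fix a family satisfying AWC. The *input polynomials* are those of the atoms together with the $q_i$. Let $N\ge2$ be the input length. It bounds $n$, the sum of all degrees, and the sum of all $\sigma$.

**Definition 6 (Tree problems).** A *tree problem* has a rooted tree as its primal graph. Let $f_v(x,y)$ be the product of the factors on $v$ alone or on $v$ and its parent. Here $y$ is the value of $v$ and $x$ is that of the parent. At the root, $f_v$ does not depend on $x$.

The *local degree* $c$, with $2\le c\le N$, bounds the sum of the degrees of the distinct input polynomials in each $f_v$.

The problem is *normalized with variation $V\ge1$* if, for every $v$,
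$$\int_0^1|f_v(x,y)|\,dy\le1\ \text{ for all }x,\qquad \operatorname{Var} f_v(\cdot,y)\le V\ \text{ for all }y,$$
where $\operatorname{Var}$ is total variation on $[0,1]$.

Every unweighted tree problem is normalized with $V=2c$, and so is Example 2 on a tree. A tree-shaped Bayesian network, with any constraints added along its edges, satisfies the first inequality. If $|f_v|\le L$ and the weights are products of polynomials and exponentials of polynomials, then $f_v(\cdot,y)$ has $O(N^2)$ monotone pieces, so $V=O(N^2L)$.

**Theorem 7 (Trees).** The WMI of a tree problem of diameter $d$ can be computed to error $2^{-p}$ in time $c^{O(d)}(N+p)^{O(1)}$.

**Theorem 8 (Trees of any diameter).** The WMI of a normalized tree problem with given variation $V$ can be computed to error $2^{-p}$ in time
$$2^{O(\sqrt{p\log c})}\,(N+V)^{O(1)}.$$

Suppose $V$ is polynomial in $N$. Then for every fixed $\delta>0$, error $\varepsilon$ costs $N^{O(1)}\varepsilon^{-\delta}$. If $c$ is also constant, error $N^{-\log N}$ is reached in polynomial time.

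**Theorem 9 (Beyond trees).** If the primal graph has treedepth $k$, the WMI can be computed to error $2^{-p}$ in time $N^{2^{O(k)}}p^{O(k)}$.

High precision also yields exact and relative guarantees.

**Corollary 10.** Suppose the weights are nonzero polynomials.

1. For a tree problem with linear atoms, the exact rational WMI can be computed in time $c^{O(d)}N^{O(1)}$.
2. For arbitrary atoms, fixed treedepth, and weights that are nonnegative on their literals, one can decide whether the WMI is zero and compute it to relative error $2^{-p}$ in time $(N+p)^{O(1)}$.

A polynomial weight on an edge can be written as $\psi(1+x,1+y)$. Hence in part 1, $c$ can be taken to be the number of atoms per factor $f_v$ plus two. Part 1 thus contains the polynomial-weight case of the theorem of Zeng et al. (2020a), with $n$ removed from the base of the exponential.

The Exponential Time Hypothesis (ETH) states that, for some $\gamma>0$, 3-SAT on $m$ variables has no $O(2^{\gamma m})$ algorithm.

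**Theorem 11 (Optimality).** Under ETH there is an absolute $\gamma>0$ such that, for every fixed $c\ge8$, neither time $c^{\gamma d}(N+p)^{O(1)}$ nor time $2^{\gamma\sqrt{p\log c}}(N+p)^{O(1)}$ is achievable. This holds even for unweighted linear problems on paths. The bound of Theorem 9 cannot be improved to $(N+p)^{2^{o(k)}}$.

*Sketch of Proof.* A path encodes Subset Sum on $m$ items, with about $\log c$ items per edge. Then $O(m^2/\log c)$ bits of its volume decide the instance. The details are in the Appendix. ∎

The next two sections prove Theorems 7–9.

## 4. Analytic Message Passing

### 4.1. Factorization and Critical Points

Fix a pseudo tree of depth $k$ with a single root, and let $A(v)$ be the set of proper ancestors of $v$. The variables of a factor form a clique, so they lie on one root path. Attach each factor to a vertex $v$ such that $A(v)\cup\{v\}$ contains its variables, and let $f_v$ be the product of the factors attached to $v$. For $a\in[0,1]^{A(v)}$, define
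$$g_v(a,y)=f_v(a,y)\prod_{u\in\mathsf{ch}(v)}\mathsf m_u(a,y),\qquad \mathsf m_v(a)=\int_0^1g_v(a,y)\,dy. \tag{1}$$
By Fubini's theorem, the message of the root is the WMI.

To locate the singularities of the messages, define polynomials from the leaves upward:
$$
\begin{aligned}
F_v(a,y)&=y(y-1)\prod_q q(a,y)\prod_{u\in\mathsf{ch}(v)}R_u(a,y),\\
G_v(a,y)&=\operatorname{Res}_z\big(F_v(a,z),\,F_v(a,2y-z)\big).
\end{aligned}
$$
Here $q$ runs over the distinct input polynomials of $f_v$. The polynomial $R_v(a)$ is the leading coefficient of $F_v$ in $y$, multiplied by the first principal subresultant coefficient of $G_v$ and $\partial_yG_v$ that is not the zero polynomial.

When $a$ is real and $R_v(a)\ne0$, let $B_v(a)$ be the set of roots of $G_v(a,\cdot)$ in $[0,1]$. These are the *critical points*.

**Proposition 12.** Let $C$ be $n+2$ plus the sum of the degrees of the distinct input polynomials.

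1. All $F_v,G_v,R_v$ are nonzero and have degree at most some $D=C^{2^{O(k)}}$. They can be computed in time $D^{O(k)}N^{O(1)}$.
2. For complex $a$ with $R_v(a)\ne0$, the roots of $G_v(a,\cdot)$ are the numbers $(z+z')/2$, where $z,z'$ are roots of $F_v(a,\cdot)$. The degrees of both polynomials, and the number of distinct roots of $G_v(a,\cdot)$, are the same for all such $a$.

In particular, for real $a$, every root of $F_v(a,\cdot)$ and its real part are roots of $G_v(a,\cdot)$.

### 4.2. The Form of the Messages

**Definition 13 (Regular functions).** Let $B\subset[0,1]$ be finite with $0,1\in B$, and let $K,M\ge1$. A function $g:[0,1]\to[-M,M]$ is *$(B,K,M)$-regular* if, for every $t_0\in[0,1]\setminus B$, it extends from the real points of $\mathbb D(t_0,\operatorname{dist}(t_0,B)/K)$ to a holomorphic function of modulus at most $M$ on that disc.

**Proposition 14.** Suppose each $w_\ell$ is $(\sigma,M_\ell)$-analytic, and put $\kappa=128D^{2k+1}$. If $a\in[0,1]^{A(v)}$ and $R_v(a)\ne0$, then $g_v(a,\cdot)$ is
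$$\Big(B_v(a),\ \sigma\kappa^k,\ 2^n\prod\nolimits_\ell M_\ell\Big)\text{-regular}.$$

The constant $\kappa$ does not depend on the coefficients or on how close together the critical points are. For fixed $k$ it is polynomial in $N$, although $g_v$ is an integral over arbitrarily many variables.

A *$p$-table* of $g$ is a pair $(U,\pi)$. The set $U\subseteq[0,1]$ is a finite union of rational intervals of total length at least $1-2^{-p}$. The function $\pi$ is an explicit rational piecewise polynomial with $|\pi-g|\le2^{-p}$ on $U$, and $\pi=0$ elsewhere.

**Proposition 15.** Let $g$ be $(B,K,M)$-regular. Suppose $|B|\le D$ and $B$ is given as the set of roots in $[0,1]$ of a list of rational polynomials. Put $b=p+\lceil\log(16DKM)\rceil$.

One can find $O(DKb^2)$ rational points outside $B$, each of $O(b)$ bits, with the following property. Values of $g$ at these points, with error $2^{-4b}$, yield a $p$-table of $g$ and the value $\int_0^1g$ with error $2^{-p}$. The table has size polynomial in $D,K,b$. The time is polynomial in these and in the length of the list.

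### 4.3. Message Passing with Corrections

For a tree problem, use the tree itself as the pseudo tree. Then (1) becomes
$$\mathsf m_v=T_v\Big[\prod_{u\in\mathsf{ch}(v)}\mathsf m_u\Big],\qquad T_v[\mu](x)=\int_0^1f_v(x,y)\mu(y)\,dy .$$
Each application of $T_v$ can multiply the number of critical points. On a deep tree we must therefore discard old critical points without losing accuracy.

We keep $J+1$ approximations of each message, of increasing accuracy. Level $j$ is computed from level $j-1$ of the children and then corrected by a step function. Its critical points thus come only from descendants within distance $j$. The correction needs few steps, because in a normalized problem
$$\|T_v[\mu]\|_\infty\le\|\mu\|_\infty,\qquad \operatorname{Var}T_v[\mu]\le V\|\mu\|_\infty. \tag{2}$$

Let $\eta$ be the largest power of two not exceeding $2^{-\sqrt{p\log c}}/(8n)$. Put $J=\lceil p/\log(1/\eta)\rceil$ and $\theta_j=\eta^{j+1}$.

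> **Algorithm 1 (Corrected message passing).** For each vertex $v$, children first:
>
> 1. Define $\tau_v^{-1}=0$ and $\tau_v^j=T_v\big[\prod_{u\in\mathsf{ch}(v)}\mathsf m_u^j\big]$ for $0\le j\le J$. Compute tables of these functions.
> 2. For $0\le j\le J$, find and store a step function $s_v^j$ that is within $\theta_j$ of $\tau_v^J-\tau_v^{j-1}$ outside a set of small measure.
> 3. Define $\mathsf m_v^j=\tau_v^{j-1}+s_v^j$.
>
> Return the constant $\tau_{\rm root}^J$ to error $2^{-p-1}$.

The stored step functions define all $\tau_v^j$ and $\mathsf m_v^j$ exactly. Tables are used only to choose the step functions and to read off the answer. Step 2 is specified in Appendix A.5.

## 5. Complexity Analysis

We first prove Theorem 9, since its one-variable case is needed for trees.

*Proof of Theorem 9.* Find an optimal pseudo tree in time $n^{O(k)}$ by recursively trying every root in every component. Add a dummy root if needed, and compute the polynomials of Proposition 12. By Proposition 14, each $g_v(a,\cdot)$ with $R_v(a)\ne0$ is regular with $K=N\kappa^k=N^{2^{O(k)}}$ and $M=2^{O(N)}$.

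To compute $\mathsf m_v(a)$ at a rational $a$ with $R_v(a)\neq0$, apply Proposition 15 to $g_v(a,\cdot)$. At the root, $R_v$ is a nonzero constant. Each requested point $y$ avoids $B_v(a)$, so $F_v(a,y)\ne0$. Hence the weights can be evaluated there, and $R_u(a,y)\ne0$ for every child $u$, which permits a recursive call.

Apart from indicators, (1) multiplies at most $2N$ numbers of modulus at most $2^N$. It suffices to compute each with $4b+O(N^2)$ bits. All precisions in the recursion are therefore at most $P=2^{O(k)}(p+N^2)$, and all coordinates have $O(P)$ bits. Each vertex is called at most $O(DKP^2)^k$ times. Excluding recursion, a call costs $N^{2^{O(k)}}P^{O(1)}$. ∎

On trees the messages are univariate, and the cost grows by only a factor $c^{O(1)}$ per level.

**Proposition 16.** Consider a rooted subtree of height $h$ in a tree problem, where some operators $T_v$ may be replaced by zero. Let $s_v$ be rational step functions with $|s_v|\le7$ and total description length $S$. Define, within this subtree,
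$$\hat{\mathsf m}_v=s_v+T_v\Big[\prod_{u\in\mathsf{ch}(v)}\hat{\mathsf m}_u\Big].$$
Then $p$-tables of all $\hat{\mathsf m}_v$ can be computed in time $c^{O(h)}(N+S+p)^{O(1)}$.

Taking $s_v=0$ and $h\le d+1$ proves Theorem 7, since the root message is the constant $\mathsf{WMI}(\Delta,w)$.

**Proposition 17.** For a normalized problem, step 2 of Algorithm 1 can be performed so that:

1. $|s_v^j|\le7$, and $s_v^j$ has description length $(N+V+p)^{O(1)}/\eta$;
2. $|\tau_{\rm root}^J-\mathsf{WMI}(\Delta,w)|\le2^{-p-1}$.

It uses tables of precision $O(N+p)$, and takes time polynomial in their size and in $N,V,p,1/\eta$.

*Proof of Theorem 8.* Unroll the definition of $\tau_v^j$. The children of $v$ carry the corrections $s^j$, the grandchildren carry $s^{j-1}$, and so on. Descendants at distance $j+1$ carry $s^0$ and the zero operator. All these corrections are available when $v$ is processed, so Proposition 16 applies with $h\le J+2$.

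There are $O(nJ)$ tables to compute. By Proposition 17, the total time is
$$c^{O(J)}\big((N+V+p)/\eta\big)^{O(1)}.$$
Finally, $J\le1+\sqrt{p/\log c}$ and $1/\eta\le16n\,2^{\sqrt{p\log c}}$. This gives the stated time, and Proposition 17 gives the error bound. ∎

## 6. Related Work

Zeng & Van den Broeck (2019) introduced search along a pseudo tree, combined with interpolation between critical points. The recursion for Theorem 9 follows that pattern. Closest to this paper is Zeng et al. (2020a), from which we take the tree messages. The count of breakpoints in Corollary 10 refines theirs.

Zeng et al. (2019; 2020b) proved #P-hardness on paths, and for treewidth two with logarithmic diameter. Their instances have unbounded treedepth, so they are consistent with Theorem 9. Theorem 11 adapts their Subset Sum encoding. Non-linear constraints are handled by the compilation-based solvers of Fuxjaeger & Belle (2018) and Zuidberg Dos Martires et al. (2018). We know of no earlier guarantee for non-linear WMI on trees that is polynomial in both $N$ and $p$.

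Lairez et al. (2019) compute the volume of a *fixed* compact basic semi-algebraic set in time almost linear in $p$. Saye (2021) builds recursive high-order quadrature for domains defined by polynomials. Tacchi et al. (2019) exploit sparsity in moment relaxations of volume. Our concern is bit complexity when the number of variables grows.

Several of our tools are borrowed. The polynomials of Section 4.1 are a variant of the projection of Collins (1975). Distortion bounds for zero-free multivalent functions are classical (Hayman, 1994). Binyamini & Novikov (2019), building on work of Yomdin, use function theory of this kind to parametrize semi-algebraic sets holomorphically, with bounds polynomial in the degree for each fixed dimension. Proposition 14 is in that spirit, with depth in place of dimension. The corrections in Algorithm 1 resemble multilevel defect correction (Brandt, 1977), and their construction is standard adaptive approximation (DeVore, 1998).

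## 7. Conclusions

High-precision WMI needs neither linear constraints nor symbolic integration. On normalized trees with polynomial variation, its cost is
$$2^{O(\min\{d\log c,\ \sqrt{p\log c}\})}(N+p)^{O(1)},$$
and under ETH the exponent is optimal up to a constant factor.

The results assume bounded domains. Outside Corollary 10, the error is additive. We have not optimized the constants or implemented the algorithms. We leave open whether Theorem 8 extends to bounded treewidth.

## A. Proofs

We use the following standard facts.

- **Bloch's theorem** (Ahlfors, 1938). If $\phi$ is holomorphic on $\mathbb D(t,r)$, its image contains an open disc of radius $r|\phi'(t)|/4$.
- **Bézout's inequality** (Fulton, 1984). A system of $i$ equations of degree at most $D$ in $i$ complex unknowns has at most $D^i$ isolated solutions.
- **Univariate algebra** (Basu et al., 2006). The degree of the gcd of two polynomials is the least index of a nonzero principal subresultant coefficient. Real roots can be counted and located, and signs on rational intervals decided, in polynomial time. Distinct roots of a rational polynomial of dense length $L$ are at least $2^{-L^{O(1)}}$ apart.

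### A.1. Proposition 12

Let $F_v$ have degree $e\ge2$ in $y$ and leading coefficient $\lambda(a)$. If $\lambda(a)\ne0$ and $z_1,\dots,z_e$ are its roots, the product formula for the resultant gives
$$G_v(a,y)=\lambda(a)^{2e}\prod_{i,j}(2y-z_i-z_j).$$
By induction, all the polynomials are nonzero. Where $R_v(a)\ne0$, specialization preserves degrees in $y$, and the first nonzero principal subresultant coefficient has a fixed index $j$. So $G_v(a,\cdot)$ has exactly $e^2-j$ distinct roots. This proves part 2.

If $F_v$ has total degree $\delta_v$, the determinant formulas give $\deg G_v\le2\delta_v^2$ and $\deg R_v\le5\delta_v^4$. Hence $\delta_v\le C+5C\max_{u\in\mathsf{ch}(v)}\delta_u^4$, which yields $D=C^{2^{O(k)}}$.

After clearing denominators, the same formulas show that coefficient lengths grow by a factor $D^{O(1)}$ per level. Each polynomial has at most $k$ variables, and hence $D^{O(k)}$ monomials. Computing the determinants by evaluation and interpolation gives the time bound. ∎

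### A.2. Proposition 14

A *curve of rank $j$* on a disc $\mathbb D$ is a map $\gamma=L\circ\varphi$ with the following properties. The map $L$ is affine, and
$$\varphi(t)=(t,\varphi_1(t),\dots,\varphi_i(t)),\qquad i\le j,$$
is holomorphic. Moreover, there are $i$ complex polynomials of degree at most $D$ whose common zero set coincides with $\varphi(\mathbb D)$ near every point of $\varphi(\mathbb D)$.

Restriction to a smaller disc preserves this property. A curve is *real* if its disc has a real centre and it maps real points into the unit cube.

**Step 1: distortion.** Let $\gamma$ have rank $2k$ on $\mathbb D(t_0,\rho)$, and let $q$ be a polynomial of degree at most $D$. Suppose $f=q\circ\gamma$ has no zero. We claim that, for every $\sigma\ge1$,
$$|f(t)-f(t_0)|\le\frac{|f(t_0)|}{2\sigma}\qquad\text{on }\mathbb D\big(t_0,\rho/(\sigma\kappa)\big). \tag{3}$$

Assume $f$ is not constant. If $f(t)=z$, then $\varphi(t)$ is an isolated solution of the $i$ defining equations together with $q\circ L=z$. By Bézout's inequality, $f$ takes each value at most $Q=D^{2k+1}$ times.

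Write $f=e^\phi$ with $\phi$ holomorphic. The image of $\phi$ contains no disc of radius greater than $\pi Q$, since such a disc contains $Q+1$ points with the same exponential. Bloch's theorem therefore gives $|\phi'|\le8\pi Q/\rho$ on $\mathbb D(t_0,\rho/2)$. As $\kappa=128Q$, we get $|\phi(t)-\phi(t_0)|\le1/(4\sigma)$ on the disc in (3). The inequality $|e^z-1|\le2|z|$ for $|z|\le1$ now gives (3).

**Step 2: root functions.** Let $\gamma$ be a real curve of rank $j$ in $\mathbb C^{A(v)}$ such that $R_v\circ\gamma$ has no zero. The polynomial $G_v(\gamma(t),\cdot)$ has constant degree and a constant number of distinct roots. By continuity of roots, their multiplicities are locally constant. Each is a simple root of a suitable derivative, so it is locally holomorphic in $t$. Since the disc is simply connected, the distinct roots are holomorphic functions on all of it, and they never meet.

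These *root functions* have three properties.

(a) For root functions $\zeta,\zeta'$, the map $(\gamma,\zeta,\zeta')$ is a curve of rank $j+2$. Indeed, append each to $\varphi$, with the equation $G_v(L(\cdot),y)=0$. Since root functions never meet, this equation has locally only the chosen branch. In particular, (3) applies to $\zeta-\zeta'$ when $j+2\le2k$. It holds trivially if $\zeta=\zeta'$.

(b) A root function is a root of $F_v(\gamma(t),\cdot)$ either for all $t$ or for none. The set of such $t$ is closed. It is also open, because the roots of $F_v$ move continuously and are among the root functions.

(c) A root function that is real at one real point is real at all real points. Indeed, $t\mapsto\overline{\zeta(\bar t)}$ is a root function that meets $\zeta$, so it equals $\zeta$.

The constants $0$ and $1$ are root functions. Hence, for all real $t$, the set $B_v(\gamma(t))$ is listed by the same root functions
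$$0=\beta_0(t)<\beta_1(t)<\dots<\beta_r(t)=1.$$

**Step 3: induction.** Let $v$ have depth $j$ and height $h$. Let $M_v$ be the product of the bounds $M_\ell$ over the weights in its subtree, times $2$ for each vertex of that subtree. For real curves on $\mathbb D(t_0,\rho)$, we prove two statements from the leaves upward. "Extends" means extends holomorphically from the real points of the stated disc.

- **(G)** If $\delta$ has rank $2j$ in $\mathbb C^{A(v)\cup\{v\}}$ and $F_v\circ\delta$ has no zero, then $g_v\circ\delta$ extends to $\mathbb D(t_0,\rho/(\sigma\kappa^h))$ with modulus at most $M_v/2$.
- **(M)** If $\gamma$ has rank $2j-2$ in $\mathbb C^{A(v)}$ and $R_v\circ\gamma$ has no zero, then $\mathsf m_v\circ\gamma$ extends to $\mathbb D(t_0,\rho/(\sigma\kappa^{h+1}))$ with modulus at most $M_v$.

*(M) for the children implies (G) for $v$.* No input polynomial of $f_v$ vanishes along $\delta$. So each literal of $f_v$ has a constant truth value for real $t$. By (3), on $\mathbb D(t_0,\rho/(\sigma\kappa))$ the arguments of each active weight stay in the polydisc of Definition 5. That weight therefore extends with modulus at most $M_\ell$. For each child $u$, the polynomial $R_u$ divides $F_v$, so (M) applies to $\mathsf m_u\circ\delta$. Multiplying the extensions gives (G). This includes the case of a leaf.

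*(G) for $v$ implies (M) for $v$.* For $1\le i\le r$ and $0<\xi<1$, put
$$y_{i,\xi}=(1-\xi)\beta_{i-1}+\xi\beta_i,\qquad \delta_{i,\xi}=(\gamma,y_{i,\xi}).$$
By (a) and (c), $\delta_{i,\xi}$ is a real curve of rank $2j$. We show that $F_v\circ\delta_{i,\xi}$ has no zero on $\mathbb D(t_0,\rho/\kappa)$.

By (b), it suffices to separate $y_{i,\xi}$ from each root function $\zeta$ that is a root of $F_v$ at $t_0$. The number $\operatorname{Re}\zeta(t_0)$ is a root of $G_v(\gamma(t_0),\cdot)$, so it does not lie strictly between $\beta_{i-1}(t_0)$ and $\beta_i(t_0)$.

Put $P=\beta_{i-1}-\zeta$ and $P'=\beta_i-\zeta$. At $t_0$ these have equal imaginary parts, and their real parts do not have opposite signs. So $P(t_0)$ and $P'(t_0)$ lie in one closed quadrant, and they are not both zero. Let $\omega$ be the unit vector bisecting that quadrant. By (3) with $\sigma=1$, on $\mathbb D(t_0,\rho/\kappa)$,
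$$\operatorname{Re}\big(\bar\omega\,(y_{i,\xi}(t)-\zeta(t))\big)\ge\Big(\frac1{\sqrt2}-\frac12\Big)\Big((1-\xi)|P(t_0)|+\xi|P'(t_0)|\Big)>0 .$$

Thus (G) extends every $g_v\circ\delta_{i,\xi}$ to $\mathbb D(t_0,\rho/(\sigma\kappa^{h+1}))$, with modulus at most $M_v/2$. For real $t$,
$$\mathsf m_v(\gamma(t))=\sum_{i=1}^r\big(\beta_i(t)-\beta_{i-1}(t)\big)\int_0^1g_v(\delta_{i,\xi}(t))\,d\xi. \tag{4}$$
The Taylor coefficients of the extended integrands at $t_0$ are limits of real difference quotients, so they are Borel in $\xi$. Cauchy's estimates bound them uniformly in $\xi$. Termwise integration therefore extends the right side of (4) holomorphically. By (3), $\sum_i|\beta_i(t)-\beta_{i-1}(t)|\le3/2$, so its modulus is at most $M_v$.

**Step 4: conclusion.** Let $t_0\in[0,1]\setminus B_v(a)$ and $\rho=\operatorname{dist}(t_0,B_v(a))$. The real part of any root of $F_v(a,\cdot)$ lies in $B_v(a)$ or outside $[0,1]$. So $F_v(a,\cdot)$ has no zero on $\mathbb D(t_0,\rho)$. Apply (G) to the real curve $\delta(t)=(a,t)$. The bound on $|g_v|$ at all real points follows directly from (1). ∎

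### A.3. Proposition 15

Bisect $[0,1]$ recursively. Accept an interval $I$ if no point of $B$ is within distance $3K|I|$ of its centre. Otherwise split it, or discard it if $|I|=2^{-b}$.

At each level, at most $D(6K+1)\le7DK$ intervals are not accepted. So $O(DKb)$ intervals are accepted in all, and the discarded length is at most $7DK2^{-b}$. Let $U$ be the union of the accepted intervals.

On an accepted $I$, interpolate at $b+1$ equally spaced points. The function $g$ extends to the disc of radius $3|I|$ about the centre of $I$. Cauchy's estimate gives
$$|g^{(b+1)}|/(b+1)!\le M(2|I|)^{-b-1}\quad\text{on }I.$$
Hence exact interpolation has error at most $M2^{-b}$.

The absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^b\frac{b^b}{i!\,(b-i)!}=\frac{(2b)^b}{b!}\le8^b .$$
So the errors in the supplied values add at most $2^{-b}$. Rounding those values to $5b$ bits adds at most $2^{-2b}$, and bounds the size of the table.

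The error on $U$ is at most $3M2^{-b}$, so we have a $p$-table. Its integral differs from $\int_0^1 g$ by at most $10DKM2^{-b}$. After rounding to $b$ bits, the error is still below $2^{-p}$. ∎

### A.4. Proposition 16

In this proof, $\mathrm{poly}$ denotes a fixed polynomial in $N$ and $\log(S+2)$.

**Critical points.** Fix an integer $b$, to be chosen below. From the leaves upward, we construct sets $E_v$ and truncated messages
$$\bar{\mathsf m}_v=[\![x\notin E_v]\!]\,\big(s_v+T_v[\mu]\big),\qquad \mu=\prod_{u\in\mathsf{ch}(v)}\bar{\mathsf m}_u .$$
Each $\bar{\mathsf m}_v$ will be $(B_v,K_v,M_v)$-regular with $B_v\subset2^{-b}\mathbb Z$.

By induction, $\mu$ is $(B,K,M)$-regular for
$$B=\{0,1\}\cup\bigcup_uB_u,\qquad K=\max(N,\max_uK_u),\qquad M=\prod_uM_u .$$
Cut each gap of $B$ at its midpoint. Let $H$ be one of the open halves, with endpoint $l\in B$ and other endpoint $l'$. On $H$ we have $\operatorname{dist}(y,B)=|y-l|$. Thus $\mu$, viewed as a function of the polynomial $y-l$, is a $(K,M)$-analytic weight on the literal $(y-l)(y-l')<0$.

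Consider the two-variable problem with root $x$ and child $y$. Attach to $y$ the factors of $f_v$, this literal as a unit clause, and this weight. Its function $g$ at the root is $T_v[\mathbf 1_H\mu]$. Its input polynomials have total degree at most $c+3$, so $D=c^{O(1)}$.

By Propositions 12 and 14, $T_v[\mathbf 1_H\mu]$ is regular with constants $c^{O(1)}K$ and $2^{N+2}M$. Its critical points are roots of a polynomial of degree $c^{O(1)}$, computable in time $(N+b)^{O(1)}$.

Sum over the at most $2|B|$ halves and add $s_v$. The result is regular with respect to the set $B'$ consisting of all these critical points, the breakpoints of $s_v$, and $0,1$. If $T_v$ is replaced by zero, the sum over halves is omitted.

Let $E_v$ be the union of the closed dyadic intervals of length $2^{-b}$ in $[0,1]$ that meet $B'$, and let $B_v$ be the set of their endpoints. Outside $E_v$ we have $\operatorname{dist}(\cdot,B_v)\le\operatorname{dist}(\cdot,B')$. Inside $E_v$ the truncated message is zero. So $\bar{\mathsf m}_v$ is regular, with
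$$|B_v|\le c^{O(1)}|B|+O(S),\qquad K_v\le c^{O(1)}K,\qquad M_v\le2^{N+3}|B|M+7 .$$
Unrolling over at most $n$ vertices and $h$ levels gives
$$|B_v|\le n(S+1)c^{O(h)},\qquad K_v\le Nc^{O(h)},\qquad \log M_v\le\mathrm{poly}. \tag{5}$$
These bounds do not depend on $b$.

**Truncation error.** All factors, all messages $\hat{\mathsf m}_v$ and $\bar{\mathsf m}_v$, and all products of them over siblings are bounded by $2^{\rm poly}$. Telescoping the product gives
$$|\hat{\mathsf m}_v(x)-\bar{\mathsf m}_v(x)|\le2^{\rm poly}\Big([\![x\in E_v]\!]+\sum_{u\in\mathsf{ch}(v)}\|\hat{\mathsf m}_u-\bar{\mathsf m}_u\|_1\Big).$$
The set $E_v$ has measure at most $|B_v|2^{-b}$, and there are at most $n$ levels. So for a suitable $b=p+\mathrm{poly}$, every $E_v$ has measure at most $2^{-p-1}$, and the error outside $E_v$ is at most $2^{-p-1}$. Removing $E_v$ from a $(p+1)$-table of $\bar{\mathsf m}_v$ then gives a $p$-table of $\hat{\mathsf m}_v$.

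**Tables.** We compute a $p_v$-table of each $\bar{\mathsf m}_v$, children first. At the top vertex, $p_v=p+1$. By (5), Proposition 15 needs values at $c^{O(h)}(N+S+p_v)^{O(1)}$ rational points $x$, each to $4p_v+\mathrm{poly}$ bits.

If $x\in E_v$, the value is zero. Otherwise it is $s_v(x)+T_v[\mu](x)$. Replace each child message in $\mu$ by its table, which has $L^1$ error at most $(M_u+1)2^{-p_u}$. By telescoping, $p_u=4p_v+\mathrm{poly}$ is accurate enough.

On each interval of the common refinement of these tables, what remains is a one-variable WMI problem. It has the factors of $f_v(x,\cdot)$ and one additional polynomial weight. Its input polynomials are nonzero, because $x\notin B'$. Theorem 9 with $k=1$ evaluates it in time polynomial in $N$, $p_v$ and the sizes of the children's tables.

All precisions are at most $4^h(p+\mathrm{poly})$. The size of each table is bounded through (5) and Proposition 15, independently of the sizes of the children's tables. The total time is thus $c^{O(h)}(N+S+p)^{O(1)}$. ∎

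### A.5. Proposition 17

Choose $b=O(N+p)$ such that
$$\nu:=4n\,10^n\,2^{N-b}\le\theta_J/16 .$$
Let $n_v$ be the size of the subtree of $v$, and put $e_v=\sup|\tau_v^J-\mathsf m_v|$. We maintain three invariants, for all $0\le j\le J$:

- **(I1)** $|\tau_v^j|\le3$ and $|s_v^j|\le7$ everywhere.
- **(I2)** $|\mathsf m_v^j-\tau_v^J|\le\theta_j$ outside an exceptional set of measure at most $2^{-b}$.
- **(I3)** $1+e_v+\theta_J\le(1+2\theta_J)^{n_v}$.

Since $\eta\le1/(8n)$, (I3) implies
$$e_v\le4n\theta_J\le\eta^J/2\le\min(\eta,2^{-p})/2. \tag{6}$$
At the root, this is part 2 of the proposition.

Assume the invariants for the children $u$ of $v$. By (2), the true messages satisfy $|\mathsf m_u|\le1$. By (I2) and (6), $|\mathsf m_u^j|\le1+2\eta$ outside the exceptional set. A product of at most $n$ such values has modulus at most $2$.

By (I1), $|\mathsf m_u^j|\le10$ everywhere. Also $|f_v|\le2^N$. Therefore, when $T_v$ is applied to a product of children's messages or to a difference of two such products, the exceptional sets contribute at most $\nu$ at every $x$. In particular, $|\tau_v^j|\le2+\nu\le3$.

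**Accuracy.** Outside the exceptional sets, $|\mathsf m_u^J-\mathsf m_u|\le e_u+\theta_J$. By (2),
$$e_v\le\prod_u(1+e_u+\theta_J)-1+\nu .$$
Thus $1+e_v+\theta_J\le(1+2\theta_J)\prod_u(1+e_u+\theta_J)$, which proves (I3).

**Variation of the correction.** Let $j\ge1$. By (I2), $|\mathsf m_u^J-\mathsf m_u^{j-1}|\le2\eta^j$ outside the exceptional sets. There, telescoping gives
$$\Big|\prod_u\mathsf m_u^J-\prod_u\mathsf m_u^{j-1}\Big|\le4n\eta^j .$$
For $j=0$ the same bound holds with the second product replaced by $0$.

Set this difference to zero on the exceptional sets, apply $T_v$, and call the result $\chi$. By (2),
$$\sup|\tau_v^J-\tau_v^{j-1}-\chi|\le\nu,\qquad \operatorname{Var}\chi\le4nV\theta_j/\eta. \tag{7}$$
The function $\chi$ is used only in the analysis.

**Construction of the correction.** From two $(b+2)$-tables, form a $(b+1)$-table $(U,\pi)$ of $\tau_v^J-\tau_v^{j-1}$. Then $|\pi-\chi|\le\theta_j/8$ on $U$.

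Bisect $[0,1]$ recursively, treating each interval $I$ as follows.

- If $I\cap U=\emptyset$, accept $I$ and put $s_v^j=0$ on it.
- Otherwise, pick a rational $x_I\in I\cap U$. Accept $I$ if $|\pi-\pi(x_I)|\le\theta_j/2$ on $I\cap U$. In that case, let $s_v^j$ on $I$ be $\pi(x_I)$ rounded to $b$ bits.
- Split every rejected interval, down to level $b'=b+1+\lceil\log(16nV/\eta)\rceil$. Put $s_v^j=0$ on the intervals still rejected at that level.

The tests are univariate sign tests. On a rejected interval, $\chi$ varies by more than $\theta_j/4$. By (7), at most $16nV/\eta$ intervals are rejected at each level. So $s_v^j$ has $O(b'nV/\eta)$ steps, each described by $O(b')$ bits. Its values have modulus at most $6+2^{1-b}\le7$. This proves (I1) and part 1.

The intervals rejected at the last level have total length at most $2^{-b-1}$, and so does the complement of $U$. At all other points,
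$$|\mathsf m_v^j-\tau_v^J|=\big|s_v^j-(\tau_v^J-\tau_v^{j-1})\big|\le\theta_j/2+2^{1-b}\le\theta_j .$$
This proves (I2). ∎

### A.6. Corollary 10

**Part 1.** The messages are piecewise polynomials of degree at most $2N$. The limits of integration at $v$ are $0$, $1$, the children's breakpoints, and at most $c$ lines $y=l(x)$ given by the atoms. A breakpoint of $\mathsf m_v$ is either a root of an atom not involving $y$, or a point where one of these lines crosses another limit.

The number $t_v$ of breakpoints therefore satisfies
$$t_v\le c+c\Big(c+2+\sum_{u\in\mathsf{ch}(v)}t_u\Big),$$
so $t_v\le nc^{O(d)}$. Each breakpoint is the image of an $O(N)$-bit rational under at most $d+1$ affine maps with $O(N)$-bit coefficients. All breakpoints can thus be listed in time $c^{O(d)}N^{O(1)}$.

Let $\Lambda$ be $(2N)!$ times the product of the denominators of all breakpoints, line coefficients and weight coefficients. Each weight contributes a factor dividing $\Lambda$ to a common denominator. Each integration, including substitution of the limits, contributes a factor dividing $\Lambda^{2N+1}$. Hence $\Lambda^{4N^2}\mathsf{WMI}(\Delta,w)$ is an integer. Since $\log\Lambda\le c^{O(d)}N^{O(1)}$, Theorem 7 and rounding give the exact value.

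**Part 2.** Include the weights among the input polynomials, and consider the messages obtained when every weight is replaced by $1$.

In this case the induction of Appendix A.2 also shows that each function in (G) and (M) is either identically zero or everywhere positive on the real points of its disc of extension. For (G) this holds because the indicators are constant. For (M) it follows from (4), since the set of $\xi$ with a positive integrand does not depend on $t$. So on each gap of $B_v(a)$, the function $g_v(a,\cdot)$ is either identically zero or everywhere positive.

If $\Delta$ has volume zero, the WMI is zero. Otherwise, descend from the root. Given a rational $a$ with $R_v(a)\ne0$ and $\mathsf m_v(a)>0$, choose a gap on which $g_v(a,\cdot)>0$. By root separation, it contains a rational $y$ of length polynomial in $N$ and the length of $a$. Every child $u$ then has $R_u(a,y)\ne0$ and $\mathsf m_u(a,y)>0$.

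Since the depth is fixed, this produces a model $\boldsymbol x\in(0,1)^n$ of polynomial length at which no input polynomial vanishes. Each input polynomial has modulus at least $2^{-N^{O(1)}}$ there, and has Lipschitz constant $2^{O(N)}$ on the unit cube. So a cube of side $2^{-N^{O(1)}}$ around $\boldsymbol x$ consists of models on which every active weight is at least $2^{-N^{O(1)}}$.

Hence the WMI is either zero or at least $2^{-N^{O(1)}}$. Apply Theorem 9 with precision $p+N^{O(1)}$. ∎

### A.7. Theorem 11

By the sparsification lemma (Impagliazzo et al., 2001), ETH implies that 3-SAT needs time exponential in the number of variables plus clauses. The textbook reduction to Subset Sum then gives $\gamma_0>0$ such that Subset Sum with $m$ positive integers of $O(m)$ bits has no $O(2^{\gamma_0m})$ algorithm.

Take such an instance with target $Z$. Let $g=\lfloor\log c\rfloor-2$, so that $g\ge(\log c)/4$, and assume $m\ge g$. Split the items into $d=\lceil m/g\rceil$ groups of at most $g$ items. Let $\Sigma_i$ be the set of subset sums of group $i$. With $\delta=1/(2d+2)$, impose
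$$X_0\in[0,\delta],\qquad X_i-X_{i-1}\in\Sigma_i+[0,\delta]\quad(1\le i\le d),\qquad X_d\in[Z,Z+\tfrac12].$$
A union of $r$ disjoint intervals has a conjunctive normal form with $2r$ atoms. So the local degree is at most $2^{g+1}+2\le c$, and the primal graph is a path of diameter $d$.

The variable $X_d$ exceeds an integer subset sum by at most $1/2$. The last constraint therefore holds exactly when that sum is $Z$. Rescale to the unit cube by $W$, the sum of the items plus one. The volume is zero for a negative instance. For a positive instance it is at least $(\delta/W)^{d+1}=2^{-O(md)}$.

Thus $p=O(md)$ bits decide the instance. Both $d\log c$ and $\sqrt{p\log c}$ are $O(m)$, with absolute constants, and $N$ is polynomial in $m$. For a small enough absolute $\gamma$, either of the first two running times would contradict ETH.

Finally, repeated halving shows that the path has treedepth $O(\log m)$. Time $(N+p)^{2^{o(k)}}$ would then be $2^{m^{o(1)}}$, again contradicting ETH. ∎
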